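# A Short Proof of the Jackknife Expansion for Local Linear Regression in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinrichs (2025) gave uniform expansions for Jackknife local linear estimators of the mean of a Banach space-valued time series and of its derivative. This note derives both from one deterministic inequality, obtained by reading the normal equations as Riemann sums instead of solving them. The rates are the original ones and no assumption is added. One constant in the kernel of the derivative expansion has to be corrected, and an example shows that the expansion is false without this correction.

**Keywords:** Local linear regression, Functional time series, Jackknife, Normal equations

## 1 Introduction

Curves and images recorded over time can be viewed as a time series in a real Banach space $(V,\|\cdot\|)$. A gradually changing mean is then described by the model

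$$X_i=\mu\big(\tfrac in\big)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with a smooth function $\mu:[0,1]\to V$ and centered errors $\varepsilon_i$. Inference on $\mu$ usually starts by replacing the estimation error, uniformly in time, with a kernel-weighted sum of the $\varepsilon_i$. This note is about that step.

The asymptotic equivalence of local regression and kernel smoothing is classical (Müller, 1987; Fan and Gijbels, 1996). So is the cancellation of bias by combining two bandwidths (Schucany and Sommers, 1977). For real-valued time series, uniform expansions of the resulting Jackknife estimator appear in Dette and Wu (2019), Heinrichs and Dette (2021) and Heinrichs et al. (2025). Bastian and Dette (2025) treat series of continuous functions.

The closest work is Theorem 3 of Heinrichs (2025), which covers the mean and its derivative and requires only a bounded $p$-th moment of the errors. Its proof finds the estimator by differentiating the supremum functional and applying an optimality criterion for convex functions. It then inverts the matrix of empirical kernel moments and expands the resulting rational coefficients. The perturbation of the weights is controlled by Hölder's inequality, with $p=1$ treated separately.

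We avoid these steps. Up to a Taylor remainder, the residuals of the fit are the errors minus a quadratic polynomial. The normal equations contain Riemann sums of this polynomial against two kernels, and the two corresponding integrals are exactly the estimation errors that we want to expand. The discretization error is absorbed into the left-hand side. Mean and derivative are thus handled at once, for all $p\ge1$, without a formula for the estimator or a bound on a determinant. Taylor's formula and the Riemann sum bound are shared with the earlier proof, and absorption is the standard device for perturbed linear equations. Our contribution is to apply them directly to the normal equations.

Section 2 defines the estimators and states the theorem. Section 3 shows why the original statement must be amended. The complete proof is in Section 4.

## 2 Methodology

We identify the Fréchet derivatives $D\mu(t)$ and $D^2\mu(t)$ with elements of $V$. Given a kernel $K\ge 0$, a bandwidth $h$ and a time $t$, write

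$$u_i=\frac{i-nt}{nh}.$$

The local linear estimator $\hat b=\big(\hat\mu_h(t),\widehat{D\mu}_h(t)\big)$ is the solution $(b_0,b_1)\in V^2$ of the normal equations

$$\sum_{i=1}^n u_i^\ell K(u_i)\,\big(X_i-b_0-hu_ib_1\big)=0,\qquad \ell=0,1.\tag{2}$$

There is a unique solution exactly when at least two weights $K(u_i)$ are positive, and we then say that the estimator is defined. Suprema over $t$ run over the points where the estimators involved are defined. For the kernels below and $nh\to\infty$, this is eventually all of $[h,1-h]$.

This is the estimator analyzed by Heinrichs (2025). It is introduced there as a minimizer of $\|Q(b)\|$, where $Q(b)=\sum_i(X_i-b_0-hu_ib_1)^2K(u_i)$, and the proof then works with the solution of (2). If $V$ consists of real functions, the minimizing property is immediate. The cross term vanishes by (2), so that pointwise

$$Q(b)=Q(\hat b)+\sum_{i=1}^n\big(\hat b_0-b_0+hu_i(\hat b_1-b_1)\big)^2K(u_i)\ \ge\ Q(\hat b)\ \ge\ 0.$$

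Hence $\hat b$ minimizes $\|Q\|$ for the supremum norm and for every $L^q$-norm. In a general Banach space squares have no meaning, while (2) still does.

For a sequence of bandwidths $h_n$, the Jackknife estimators are

$$\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n},\qquad \widetilde{D\mu}_n=\frac{\sqrt2\,\widehat{D\mu}_{h_n/\sqrt2}-\widehat{D\mu}_{h_n}}{\sqrt2-1}.$$

**Assumption 1**

1. $K:\mathbb R\to[0,\infty)$ is a symmetric, Lipschitz continuous probability density that vanishes outside $[-1,1]$.
2. $D^2\mu$ exists and is Lipschitz continuous on $[0,1]$.
3. $\sup_i\mathbb E\|\varepsilon_i\|^p<\infty$ for some $p\ge1$.

**Remark 2** These are the conditions of Heinrichs (2025), except that $K$ need not be twice differentiable. By continuity $K(\pm1)=0$. The dependence between the errors is arbitrary.

**Theorem 3** *Suppose that Assumption 1 holds and $h_n\searrow0$. Put $\kappa_2=\int x^2K(x)\,dx$ and*

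$$K^*(x)=2\sqrt2\,K(\sqrt2x)-K(x),\qquad K^\dagger(x)=4K(\sqrt2x)-K(x).$$

*Then, with $u_i=(i-nt)/(nh_n)$,*

$$\sup_{t\in[h_n,1-h_n]}\Big\|\tilde\mu_n(t)-\mu(t)-\frac1{nh_n}\sum_{i=1}^nK^*(u_i)\varepsilon_i\Big\|=\mathcal O(h_n^3)+\mathcal O_{\mathbb P}\Big(\frac1{nh_n^{1+1/p}}\Big)\tag{3}$$

*and*

$$\sup_{t\in[h_n,1-h_n]}\Big\|\widetilde{D\mu}_n(t)-D\mu(t)-\frac{1}{\kappa_2(\sqrt2-1)nh_n^2}\sum_{i=1}^nu_iK^\dagger(u_i)\varepsilon_i\Big\|=\mathcal O(h_n^2)+\mathcal O_{\mathbb P}\Big(\frac1{nh_n^{2+1/p}}\Big).\tag{4}$$

**Remark 4** Statement (3) is identical to the original. Statement (4) is printed in Heinrichs (2025) with $K^*$ in place of $K^\dagger$, and in that form it is false (Example 5). Only a factor $\sqrt2$ in the final rescaling is at issue: the last display of the original proof also leads to $K^\dagger$.

## 3 Counterexamples

The first example shows that the kernel in (4) must be corrected. The second shows that the theorem is about the solution of (2) and cannot hold for arbitrary minimizers of $\|Q\|$. In both, $K$ is any kernel as in Assumption 1, $\mu=0$, $t=\frac12$ and $h_n=n^{-1/4}$. Neither example is used in Section 4.

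**Example 5** Let $V=\mathbb R$ and let the errors be independent and standard normal. The linear term in (4) differs from its version with $K^*$ by

$$Z_n=\frac{2\sqrt2}{\kappa_2nh_n^2}\sum_{i=1}^nu_iK(\sqrt2u_i)\varepsilon_i.$$

If both versions held for some $p\ge1$, then $Z_n=\mathcal O_{\mathbb P}(h_n^2+n^{-1}h_n^{-3})=\mathcal O_{\mathbb P}(n^{-1/4})$. However, $Z_n$ is centered normal with

$$\operatorname{Var}Z_n\sim\frac8{\kappa_2^2nh_n^3}\int x^2K^2(\sqrt2x)\,dx.$$

Its standard deviation therefore has exact order $n^{-1/8}$, a contradiction. Since (4) is true, the version with $K^*$ fails for every $p\ge 1$.

**Example 6** Let $V=\mathbb R^2$ with the maximum norm, and $\varepsilon_i=((-1)^i\xi,0)$ for a random sign $\xi$. In the first coordinate, three consecutive residuals from any line have second difference $\pm4$, so one of them has modulus at least $1$. As $K$ is bounded away from zero on some interval, the first coordinate of $Q(\hat b)$ is at least $cnh_n$ for some $c>0$ and all large $n$.

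Now change the second coordinate of $\hat\mu_{h_n}(t)$ from $0$ to a small constant $\delta>0$. The second coordinate of $Q$ becomes $\delta^2\sum_iK(u_i)\le cnh_n$, so the new pair still minimizes $\|Q\|$. This moves $\tilde\mu_n(t)$ by $\delta$, whereas the right-hand side of (3) tends to zero.

## 4 Proof of Theorem 3

We first prove an inequality for a single bandwidth, valid for every realization of the errors. In this section, $\mathcal O(x)$ denotes a term of norm at most $Cx$, where $C$ depends only on $K$ and $\mu$. Define

$$E_\ell=\frac1{nh}\sum_{i=1}^nu_i^\ell K(u_i)\varepsilon_i\quad(\ell=0,1),\qquad M_n=\Big(\frac1n\sum_{i=1}^n\|\varepsilon_i\|^p\Big)^{1/p}.$$

**Proposition 7** *Suppose that parts 1 and 2 of Assumption 1 hold. Let $0<h\le\frac12$, and let $t\in[h,1-h]$ be a point where the estimator is defined. Then*

$$\Delta:=\Big\|\hat\mu_h(t)-\mu(t)-\tfrac{\kappa_2}2h^2D^2\mu(t)-E_0\Big\|+\Big\|\kappa_2h\big(\widehat{D\mu}_h(t)-D\mu(t)\big)-E_1\Big\|=\mathcal O(r),$$

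*where $r=h^3+h/n+M_n/(nh^{1+1/p})$.*

**Proof** Let $N=nh$ and $J=\{i\in\mathbb Z:|u_i|<1\}$. Then $J\subset\{1,\dots,n\}$, and $K(u_i)=0$ for $i\notin J$. From $|J|\ge2$ and $\big||J|-2N\big|\le1$ we get $N\le|J|\le4N$. Hence $E_\ell=\mathcal O(A)$, where, by Jensen's inequality,

$$A:=\frac1{|J|}\sum_{i\in J}\|\varepsilon_i\|\le\Big(\frac1N\sum_{i=1}^n\|\varepsilon_i\|^p\Big)^{1/p}=h^{-1/p}M_n.$$

It therefore suffices to show that $\Delta=\mathcal O\big(h^3+(A+h^2)/N\big)$.

*The residuals.* Put

$$\gamma=\tfrac12h^2D^2\mu(t),\qquad\alpha=\hat\mu_h(t)-\mu(t)-\kappa_2\gamma,\qquad\beta=h\big(\widehat{D\mu}_h(t)-D\mu(t)\big),$$

so that $\Delta=\|\alpha-E_0\|+\|\kappa_2\beta-E_1\|$. The function $s\mapsto\mu(t+s)-\mu(t)-sD\mu(t)-\frac12s^2D^2\mu(t)$ and its derivative vanish at $0$, and its second derivative is $\mathcal O(|s|)$. By the mean value inequality, used twice, the function is $\mathcal O(|s|^3)$. Taking $s=hu_i$ with $i\in J$, the $i$-th residual in (2) becomes

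$$e_i=\varepsilon_i-q(u_i)+\mathcal O(h^3),\qquad q(u)=\alpha+u\beta-(u^2-\kappa_2)\gamma.\tag{5}$$

*The normal equations.* For $j\le3$, the function $f(u)=u^jK(u)$ is Lipschitz continuous, so $\frac1N\sum_{i\in J}f(u_i)=\int f+\mathcal O(1/N)$. Indeed, only $|J|+1$ cells $[u_i,u_{i+1}]$ meet $(-1,1)$, and each contributes an error $\mathcal O(N^{-2})$. Insert (5) into (2) and apply this bound to each monomial of $q$:

$$E_\ell=\frac1N\sum_{i\in J}u_i^\ell K(u_i)q(u_i)+\mathcal O(h^3)=\int u^\ell K(u)q(u)\,du+\mathcal O\Big(h^3+\frac{\|\alpha\|+\|\beta\|+h^2}N\Big).$$

Since $K$ is a symmetric density with second moment $\kappa_2$, the integral equals $\alpha$ for $\ell=0$ and $\kappa_2\beta$ for $\ell=1$. Thus

$$\Delta=\mathcal O\Big(h^3+\frac{\|\alpha\|+\|\beta\|+h^2}N\Big).\tag{6}$$

*Absorption.* As $\kappa_2>0$, the triangle inequality gives $\|\alpha\|+\|\beta\|=\mathcal O(\Delta+A)$. So there is a constant $C_0$, depending only on $K$ and $\mu$, with

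$$\Delta\le C_0\Big(h^3+\frac{A+h^2}N\Big)+\frac{C_0}N\,\Delta.$$

For $N\ge2C_0$ the last term is at most $\Delta/2$, and the claim follows.

*Bounded windows.* The case $N<2C_0$ is needed only because the theorem does not assume $nh_n\to\infty$. Write $e_i=Y_i-\alpha-u_i\beta$ and $k_i=K(u_i)$ for $i\in J$. By (5) and $|J|\le8C_0$, we have $Y_i=\varepsilon_i+\mathcal O(h^2)=\mathcal O(A+h^2)$. Multiplying out and using (2) gives

$$\sum_{i,j\in J}k_ik_j(u_i-u_j)(e_i-e_j)=0.$$

Hence $\beta$ is the average of the slopes $(Y_i-Y_j)/(u_i-u_j)$, $i\ne j$, with weights proportional to $k_ik_j(u_i-u_j)^2$, an observation that goes back to Jacobi (1841). Since $|u_i-u_j|\ge1/(2C_0)$, it follows that $\beta=\mathcal O(A+h^2)$. The same bound holds for $\alpha$, which by (2) is the $k_i$-weighted average of the $Y_i-u_i\beta$. The claim now follows from (6). ∎

**Proof of Theorem 3** Write $h=h_n$ and let $t\in[h,1-h]$. Proposition 7 applies to both $h$ and $h/\sqrt2$, in each case with remainder $\mathcal O(r)$. The smaller bandwidth replaces $u_i$ by $\sqrt2u_i$, so its error sums are

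$$E_0'=\frac{\sqrt2}{nh}\sum_{i=1}^nK(\sqrt2u_i)\varepsilon_i,\qquad E_1'=\frac2{nh}\sum_{i=1}^nu_iK(\sqrt2u_i)\varepsilon_i.$$

Take twice the expansions for $h/\sqrt2$ and subtract those for $h$. The terms containing $D^2\mu(t)$ cancel, and we obtain

$$\tilde\mu_n(t)-\mu(t)=2E_0'-E_0+\mathcal O(r)=\frac1{nh}\sum_{i=1}^nK^*(u_i)\varepsilon_i+\mathcal O(r),$$

$$\kappa_2(\sqrt2-1)h\big(\widetilde{D\mu}_n(t)-D\mu(t)\big)=2E_1'-E_1+\mathcal O(r)=\frac1{nh}\sum_{i=1}^nu_iK^\dagger(u_i)\varepsilon_i+\mathcal O(r).$$

The quantity $r$ does not depend on $t$ and is at most $h^3+(1+M_n)/(nh^{1+1/p})$. Finally, $\mathbb EM_n^p\le\sup_i\mathbb E\|\varepsilon_i\|^p<\infty$, so $M_n=\mathcal O_{\mathbb P}(1)$ by Markov's inequality. This proves (3) and, after division by $\kappa_2(\sqrt2-1)h$, also (4). ∎

## References

Bastian, P. and Dette, H. (2025). Gradual changes in functional time series. *Journal of Time Series Analysis*. arXiv:2407.07996.

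Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. *The Annals of Statistics*, 47(6):3578–3608.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Heinrichs, F. (2025). A note on local linear regression for time series in Banach spaces. arXiv:2503.15039.

Heinrichs, F., Bastian, P., and Dette, H. (2025). Sequential outlier detection in non-stationary time series. arXiv:2502.18038.

Heinrichs, F. and Dette, H. (2021). A distribution free test for changes in the trend function of locally stationary processes. *Electronic Journal of Statistics*, 15(2):3762–3797.

Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium. *Journal für die reine und angewandte Mathematik*, 22:285–318.

Müller, H.-G. (1987). Weighted local regression and kernel methods for nonparametric curve fitting. *Journal of the American Statistical Association*, 82(397):231–238.

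Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72(358):420–423.
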